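# Sliced Wasserstein Barycenters: Universality and the Limits of the Analysis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a sliced Wasserstein (SW) barycenter in dimension $d\ge2$ reveals about its weights. Our first result is a universality theorem. Every finite subset $M$ of a Euclidean space of any dimension can be copied by smooth densities on the unit ball of $\mathbb R^d$. Up to a scale factor and an arbitrarily small relative error, their SW distances are the distances in $M$ and, away from ties, taking an SW barycenter rounds the weighted mean to the nearest point of $M$. In particular, the barycenter of nearly equidistant smooth templates can act as a plurality vote. Our second result concerns exact barycenters of two distinct, possibly atomic, templates. The weights that generate a given barycenter form an interval of length less than $1/2$, and two concentric regular polygons show that this constant is sharp. The optimal worst-case error for recovering the weight is therefore exactly $1/4$, whereas it is $0$ for classical Wasserstein barycenters.

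## 1 Introduction

Let $\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, and let $\Delta_{N-1}$ be the probability simplex in $\mathbb R^N$. Given templates $\nu_1,\dots,\nu_N\in\mathcal P_2(\mathbb R^d)$ and weights $\lambda\in\Delta_{N-1}$, a *sliced Wasserstein barycenter* is a global minimizer over $\mathcal P_2(\mathbb R^d)$ of
$$\mathcal F^\lambda(\mu)=\frac12\sum_{j=1}^N\lambda_j\,SW_2(\mu,\nu_j)^2 .$$
The barycentric coding model (BCM) uses the weights as coordinates for measures. It involves two tasks.

1. *The Synthesis Problem:* compute a barycenter from $\lambda$.
2. *The Analysis Problem:* recover $\lambda$ from a barycenter $\mu$.

No analysis method can determine more than the *coordinate set*
$$\Lambda(\mu):=\{\lambda\in\Delta_{N-1}:\ \mu\text{ minimizes }\mathcal F^\lambda\}.$$

Díaz Martín and Murphy (2026) approach analysis through a Gram matrix $\mathcal A(\mu)$ of Wasserstein gradients. For the problem restricted to a compact convex set, they prove that the coordinate set is $\Delta_{N-1}\cap\ker\mathcal A(\mu)$ when $\mu$ is absolutely continuous, fully supported, and has uniformly Lipschitz one-dimensional transport maps. Their experiments recover weights accurately. We ask how far such guarantees could extend, for their method or any other. Which synthesis maps can occur, and how large can $\Lambda(\mu)$ be?

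**Related Work.**

- *Barycentric Coding Model.* Coordinates for classical Wasserstein barycenters (Agueh and Carlier, 2011) were studied by Bonneel et al. (2016) and Werenski et al. (2022). There, two distinct templates cause no ambiguity: a barycenter with weights $(1-s,s)$ lies on a geodesic, so $s=W_2(\nu_0,\mu)/W_2(\nu_0,\nu_1)$. The closest work to ours is Díaz Martín and Murphy (2026), who note that coordinates may be non-unique but do not quantify this.

- *SW Barycenters.* These go back to Rabin et al. (2011) and Bonneel et al. (2015). Kitagawa and Takatsu (2023) and Park and Slepčev (2025) proved that the SW space is not geodesic. Theorem 1 shows that its barycenters can imitate those of any finite Euclidean set. Non-minimizing critical points were constructed by Vauthier et al. (2025), by Díaz Martín and Murphy (2026), and, with smooth densities, by Choi and Seo (2026). Those examples limit methods based on stationarity. Ours concern global minimizers and so limit every method.

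- *Strategies and Techniques.* We use the Hilbert embedding by quantile functions (Kolouri et al., 2016) and the switching components of discrete tomography (Lorentz, 1949; Herman and Kuba, 1999). We suppress unwanted directions by adding distant mass. Distant bumps also select directions in the construction of Choi and Seo (2026). For the polygons we adapt the supporting-potential argument of Díaz Martín and Murphy (2026, Thm. 2), in the three-measure form found in Choi and Seo (2026, Sec. 2.2).

**Contributions and Organization.** Section 2 fixes notation. Section 3 states the universality theorem (Theorem 1) and identifies all uniform limits of optimal-value functions of SW barycenter problems. Section 4 derives a lower bound for analysis from slightly perturbed queries, with smooth templates. Section 5 finds the sharp bound for exact queries and two arbitrary templates (Proposition 2 and Theorem 2). Complete proofs are in the appendices.

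## 2 Preliminaries

Let $d\ge2$, let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\mu^\theta$ be the image of $\mu$ under $x\mapsto x\cdot\theta$. Write $Q_\mu(\theta,\cdot)$ for the quantile function of $\mu^\theta$. In the Hilbert space $L^2(\mathbb S^{d-1}\times(0,1))$,
$$D(\mu,\nu):=SW_2(\mu,\nu)^2=\int W_2(\mu^\theta,\nu^\theta)^2\,d\sigma(\theta)=\|Q_\mu-Q_\nu\|^2 .$$
With $\bar Q_\lambda:=\sum_j\lambda_jQ_{\nu_j}$, the variance identity gives
$$2\mathcal F^\lambda(\mu)=\|Q_\mu-\bar Q_\lambda\|^2+\sum_j\lambda_j\|Q_{\nu_j}-\bar Q_\lambda\|^2. \tag{1}$$
Thus synthesis selects a nearest point to $\bar Q_\lambda$ in the set $\{Q_\mu:\mu\in\mathcal P_2(\mathbb R^d)\}$. A minimizer exists for all templates and weights (Kitagawa and Takatsu, 2023, Main Theorem (5)). Since $\mathcal F^\lambda$ is linear in $\lambda$, each $\Lambda(\mu)$ is closed and convex.

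For a finite set $M$, we write $\Delta_M$ for the probability vectors indexed by $M$.

## 3 Universality of SW Barycenters

By (1), synthesis is a nearest-point projection onto a subset of a Hilbert space. The next theorem shows that, up to scale and small errors, every projection onto a finite set occurs, already in the plane.

**Theorem 1.** *Let $d\ge2$, let $M\subset\mathbb R^m$ be finite and nonempty, and let $\varepsilon>0$. There are a scale $c>0$ and probability measures $(\nu_p)_{p\in M}$, with $C^\infty$ densities supported in the closed unit ball of $\mathbb R^d$ and positive in its interior, such that:*

*(a) For all $p,q\in M$, we have $\bigl|c^{-1}D(\nu_p,\nu_q)-|p-q|^2\bigr|\le\varepsilon$.*

*(b) For every $\mu\in\mathcal P_2(\mathbb R^d)$ there is $t\in\Delta_M$ with*
$$c^{-1}D(\mu,\nu_q)\ \ge\ \sum_{p\in M}t_p|p-q|^2-\varepsilon\qquad\text{for all }q\in M.$$

*(c) Let $\lambda\in\Delta_M$ and $x=\sum_q\lambda_qq$. If $p\in M$ satisfies $|x-p|^2+\varepsilon\le|x-q|^2$ for all $q\in M\setminus\{p\}$, then every barycenter $\mu$ of $(\nu_q)_{q\in M}$ with weights $\lambda$ satisfies $D(\mu,\nu_p)\le\varepsilon c$.*

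**Proof sketch.** We first use finitely many directions in the plane. We construct point clouds indexed by $M$ that have identical projections in some heavily weighted directions. These directions confine competitors to an explicit finite-dimensional family, while $m$ further directions read off the coordinates of $p$. We then add to every cloud the same distant, heavy measure, which makes transport almost free outside small arcs around the chosen directions. Finally, we pass to $\mathbb R^d$ and smooth.

The substance is in (b): no measure at all offers a shortcut between the templates. Weights may vanish in (c), so any subfamily can serve as the dictionary. For example, take $\{0,1\}\subset M\subset[0,1]$ and use only $\nu_0,\nu_1$. Their barycenters then follow an approximate staircase through the prescribed set $M$.

**Corollary 1.** *Fix $N\ge1$ and $d\ge2$. A function on $\Delta_{N-1}$ is a uniform limit of functions $\lambda\mapsto\min\mathcal F^\lambda$, with templates in $\mathcal P_2(\mathbb R^d)$, if and only if it is a uniform limit of functions*
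$$\lambda\mapsto\frac12\min_{p\in M}\sum_{j=1}^N\lambda_j|p-p_j|^2,$$
*where $M$ is a finite subset of a Euclidean space and $p_1,\dots,p_N\in M$. In particular, this class is the same for every $d\ge2$.*

**Proof sketch.** One direction follows from (a), (b) and a dilation. For the other, take the quantile functions of the templates and of finitely many barycenters.

## 4 The Analysis Problem

In Euclidean space, equidistant templates give well-conditioned barycentric coordinates. Applying Theorem 1 to the vertices of a regular simplex shows that this fails for SW.

**Corollary 2.** *Let $d,N\ge2$ and $0<\varepsilon<1$. There are $c>0$ and smooth densities $\nu_1,\dots,\nu_N$ on the unit ball, with $|D(\nu_j,\nu_k)-c|\le\varepsilon c$ for $j\ne k$, such that:*

*(a) If $\lambda_j\ge\lambda_k+\varepsilon$ for all $k\ne j$, then every barycenter $\mu$ satisfies $D(\mu,\nu_j)\le\varepsilon c$.*

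*(b) For every map $\widehat\lambda:\mathcal P_2(\mathbb R^d)\to\mathbb R^N$ there are weights $\lambda$ and a query $\tilde\mu$ such that $D(\tilde\mu,\mu)\le\varepsilon c$ for every barycenter $\mu$ with weights $\lambda$, and*
$$\|\widehat\lambda(\tilde\mu)-\lambda\|_1\ge(1-\varepsilon)(1-1/N).$$

**Proof sketch.** The nearest vertex is the one with the largest weight. Hence $\nu_1$ is an admissible query both for $\lambda=e_1$ and for almost uniform weights.

Dilations impose one exact restriction on this behavior.

**Proposition 1.** *For any templates, if $\Lambda(\mu)$ and $\Lambda(\mu')$ both have nonempty interior in $\Delta_{N-1}$, then $\Lambda(\mu)=\Lambda(\mu')$.*

**Proof sketch.** Optimality under dilations forces $\mathcal F^\lambda(\mu)-\mathcal F^\lambda(\mu')$ to be independent of $\lambda$.

**Remark 1.** For $|M|\ge2$, the error in Theorem 1 cannot be removed. If (a) and (b) held with $\varepsilon=0$, each $\Lambda(\nu_p)$ would contain a neighborhood of the vertex $e_p$. Proposition 1 would give $e_q\in\Lambda(\nu_p)$, and hence $\nu_p=\nu_q$. Since the probability measures on the closed unit ball form a compact set, it also follows that $c\to0$ as $\varepsilon\to0$. Errors in Theorem 1 and Corollary 2 are measured relative to this scale.

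## 5 The Two-Template Case

We now consider exact queries.

**Standing Assumptions:** The templates $\nu_0\ne\nu_1$ belong to $\mathcal P_2(\mathbb R^d)$, $d\ge2$, and may have atoms. The weights are $(1-s,s)$, and $\Lambda(\mu)$ is viewed as a set of values $s\in[0,1]$. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subset\mathbb R^d$.

**Proposition 2.** *For $\mu\in\mathcal P_2(\mathbb R^d)$, set*
$$\widehat s(\mu):=\frac12+\frac{D(\mu,\nu_0)-D(\mu,\nu_1)}{4D(\nu_0,\nu_1)}.$$
*Then $|s-\widehat s(\mu)|\le1/4$ for every $s\in\Lambda(\mu)$. If $\Lambda(\mu)$ is nonempty, it is a closed interval of length strictly less than $1/2$.*

**Proof sketch.** Compare $\mu$ with the two templates in (1). Dilations exclude the equality case.

A variant of Example 2 of Díaz Martín and Murphy (2026) already gives an interval of positive length.

**Example 1.** Let $\nu_0$ be uniform on $\{\pm e_1\}$ and let $\nu_1$ be uniform on $\{\pm\frac\pi2e_2\}$. Then $\nu_0$ is a barycenter for every $s\le2/(\pi+2)\approx0.389$.

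These templates are the case $n=2$ of the following family. Put $h=\pi/n$ and $R=h/\sin h$, and let $\nu_0$ and $\nu_1$ be uniform, respectively, on the points
$$x_i=(\cos 2ih,\ \sin 2ih),\qquad y_i=R\,\bigl(\cos(2i+1)h,\ \sin(2i+1)h\bigr),\qquad 0\le i<n. \tag{2}$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge4$ and $\varepsilon_n=Cn^{-1/8}\log^2n$. The polygons (2) satisfy*
$$D(\nu_0,\nu_1)\le D(\mu,\nu_1)+(1+\varepsilon_n)\,D(\mu,\nu_0)\qquad\text{for all }\mu\in\mathcal P_2(\mathbb R^d). \tag{3}$$
*Consequently, $\nu_0$ is the unique barycenter for every $0\le s<1/(2+\varepsilon_n)$.*

**Proof sketch.** The midpoints of the sorted projections of the two polygons are almost independent of the direction. The associated potential is therefore almost radial, and the derivative of its radial part inside the disk is the error of a quadrature rule. The choice of $R$ makes the vertices exactly stationary. The potential can dip below its value at the vertices, but placing mass there costs far more in $D(\mu,\nu_0)$ than it gains.

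Thus a template can carry $49\%$ of the weight and have no effect on the barycenter.

**Corollary 3.** *For every $d\ge2$,*
$$\inf_{\widetilde s}\ \sup_{\nu_0\ne\nu_1}\ \sup_{\mu,\ s\in\Lambda(\mu)}\ |\widetilde s(\nu_0,\nu_1,\mu)-s|=\frac14,$$
*where the infimum is over all real-valued functions of the templates and the query. It is attained by $\widehat s$.*

**Proof.** Proposition 2 gives the upper bound. For the polygons, the query $\nu_0$ forces an error of at least $1/(4+2\varepsilon_n)$. Let $n\to\infty$. ∎

**Remark 2.** The Gram matrix of Díaz Martín and Murphy has entries $\langle U_i,U_j\rangle_{L^2(\mu)}$, where $U_j(x)=\int(x\cdot\theta-T_{j,\theta}(x\cdot\theta))\,\theta\,d\sigma(\theta)$ and $T_{j,\theta}$ is the monotone matching from $\mu^\theta$ to $\nu_j^\theta$. For the polygons and $\mu=\nu_0$, we have $U_0=0$ trivially and $U_1=0$ by (9) below. With exact integration over directions, the residual is therefore zero for every weight, including $s=1$. This does not contradict their exact analysis theorem, which requires a density with full support.

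## 6 Conclusions & Discussion

Up to scale and small errors, SW barycenters of smooth planar densities reproduce nearest-point projection onto any finite Euclidean set. Stable recovery of weights therefore needs more than qualitative smoothness and the relative distances between templates. For two arbitrary templates and exact queries, the best uniform guarantee is an error of $1/4$.

Our proof of Theorem 1 gives no lower bound on the scale $c$. The exact examples of Section 5 are point clouds, and we do not know whether two distinct densities can have a coordinate interval of positive length.

# Appendices

## A Proofs of Main Results

### A.1 From the Plane to Higher Dimensions

**Lemma 1.** *Let $d\ge3$, and indicate the ambient dimension by a superscript. There is a random linear map $\Pi:\mathbb R^d\to\mathbb R^2$, equal to the identity on $\mathbb R^2$, such that*
$$D^{(d)}(\mu,\nu)=\tfrac2d\,\mathbb E\,D^{(2)}(\Pi_\#\mu,\nu)\qquad\text{for all }\mu\in\mathcal P_2(\mathbb R^d),\ \nu\in\mathcal P_2(\mathbb R^2).$$

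*Proof.* Let $\mu^g$ be the image of $\mu$ under $x\mapsto x\cdot g$. The function $g\mapsto W_2(\mu^g,\nu^g)^2$ is homogeneous of degree two. Hence $D^{(d)}(\mu,\nu)=\frac1d\mathbb E\,W_2(\mu^g,\nu^g)^2$ for a standard Gaussian vector $g$.

Write $g=(r\omega,g'')$, where $r>0$, $\omega\in\mathbb S^1$ and $g''\in\mathbb R^{d-2}$ are independent. Since $\mathbb Er^2=2$, we may take an independent variable $\tilde r$ whose law has density $r^2/2$ with respect to that of $r$. By homogeneity,
$$D^{(d)}(\mu,\nu)=\tfrac2d\,\mathbb E\,W_2\bigl(\mu^{(\omega,\,g''/\tilde r)},\nu^\omega\bigr)^2 .$$
Set $\Pi(x',x'')=x'+\Gamma x''/\tilde r$, where $\Gamma$ is an independent $2\times(d-2)$ standard Gaussian matrix. Then $\Pi^\top\omega=(\omega,\Gamma^\top\omega/\tilde r)$ has the same law as $(\omega,g''/\tilde r)$. ∎

### A.2 Universality of SW Barycenters

In this subsection, measures are finite and have finite second moment, but need not have mass one. Distances are taken between measures of equal mass. For a finite measure $\mathfrak m$ on $\mathbb S^1$, put
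$$D_{\mathfrak m}(\rho,\rho')=\int W_2(\rho^\theta,\rho'^\theta)^2\,d\mathfrak m(\theta).$$

Let $X$ be a set with a squared pseudometric $\mathcal D$. We call $(\rho_p)_{p\in M}\subset X$ an *$\varepsilon$-copy* of $M$ if, for some $c>0$, it satisfies (a) and (b) of Theorem 1 with $\mathcal D$ in place of $D$ and $X$ in place of $\mathcal P_2(\mathbb R^d)$. The proof rests on three claims.

**Claim 1 (Stability).** *Let $(\rho_p)$ be an $\varepsilon$-copy in $(X,\mathcal D)$, and let $(\rho^k_p)_{p\in M}\subset(X_k,\mathcal D_k)$. Suppose that:*

*(S1) $\mathcal D_k(\rho_p^k,\rho_q^k)\to\mathcal D(\rho_p,\rho_q)$ for all $p,q$.*

*(S2) If, along a subsequence, $\mu_k\in X_k$ and all $\mathcal D_k(\mu_k,\rho^k_q)$ are bounded, then there are a further subsequence and $\rho\in X$ with $\liminf\mathcal D_k(\mu_k,\rho_q^k)\ge\mathcal D(\rho,\rho_q)$ for all $q$.*

*Then $(\rho_p^k)$ is a $2\varepsilon$-copy for all large $k$.*

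**Claim 2 (Finitely many directions).** *For every $\varepsilon>0$ there are finitely supported measures $(\rho_p)$ on $\mathbb R^2$, of a common mass $n$, that form an $\varepsilon$-copy among all measures of mass $n$ for some $D_{\mathfrak m}$. Here $\mathfrak m=\sum_iw_i\delta_{\theta_i}$ is a finite sum over at least two pairwise nonparallel directions, with $w_i>0$.*

**Claim 3 (Screening).** *Let $\Omega=-\Omega\subset\mathbb S^1$ be a nonempty finite union of open arcs, and let $(\rho_p)$ be compactly supported measures of mass $n$. Let $S_L$ be Lebesgue measure restricted to*
$$A_L=\{x\in\mathbb R^2:\ L\le|x|\le2L,\ \ x\cdot\theta\ne0\text{ for all }\theta\in\Omega\}.$$
*As $L\to\infty$, the families $(S_L+\rho_p)$ with cost $D_\sigma$ satisfy (S1) and (S2) relative to $(\rho_p)$ with cost $D_{\sigma|_\Omega}$. The underlying spaces consist of all measures of the corresponding masses.*

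**Proof of Theorem 1.** *Parts (a) and (b).* We apply Claim 1 three times. The resulting factor $8$ is harmless because $\varepsilon$ is arbitrary.

Start with Claim 2. For large $k$, let $\Omega_k$ be the union of the open arcs centered at $\pm\theta_i$ of $\sigma$-measure $w_i/(2k)$ each, and put $\mathfrak m_k=k\,\sigma|_{\Omega_k}$. Since
$$W_2(\mu^\theta,\mu^{\theta'})^2\le|\theta-\theta'|^2\int|x|^2d\mu,$$
we have $D_{\mathfrak m_k}\to D_{\mathfrak m}$ uniformly on measures with bounded second moments. The matrices $\int\theta\theta^\top d\mathfrak m_k$ have a positive definite limit, so bounded costs imply bounded second moments. Weak compactness and lower semicontinuity (Appendix B) give (S2), and (S1) is immediate. Thus, after changing the scale, $(\rho_p)$ is a $2\varepsilon$-copy for $D_{\sigma|_\Omega}$, where $\Omega=\Omega_k$ for a fixed large $k$.

Claims 3 and 1 now give a compactly supported $4\varepsilon$-copy for $D_\sigma$. Normalizing the mass and dilating only change the scale. We may therefore assume that the copy consists of probability measures in the disk of radius $1/2$.

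By Lemma 1, it remains a $4\varepsilon$-copy in $\mathbb R^d$, with scale multiplied by $2/d$. Indeed, the vectors $(c^{-1}D(\mu,\nu_q))_q$ permitted by (b) form a closed convex set, so (b) survives expectations.

Finally, approximate each measure in $W_2$ by a density of the required kind: convolve it with a small mollifier, and mix in a small amount of a smooth bump that is positive exactly on the open unit ball. The triangle inequality, weak compactness and lower semicontinuity give (S1) and (S2) once more.

*Part (c).* Enlarge $M$ to $M'$ by adding the vertices of a simplex whose interior contains $\operatorname{conv}M$. Take them so far away that the hypothesis of (c) for $M$ implies the same inequality for all $q\in M'\setminus\{p\}$. By compactness there is $\kappa>0$ such that every $x\in\operatorname{conv}M$ equals $\sum_{q\in M'}\lambda'_qq$ for some $\lambda'\in\Delta_{M'}$ with all $\lambda'_q\ge\kappa$.

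Apply (a) and (b) to $M'$ with error $\varepsilon'\le\min(\varepsilon,1)$, and rescale distances so that $c=1$. Constants below depend only on $M'$. Let $\lambda,x,p,\mu$ be as in (c), and choose $\lambda'$ for this $x$. Since $\lambda$ and $\lambda'$ have the same Euclidean mean, identity (15) and part (a) give $\|\bar Q_\lambda-\bar Q_{\lambda'}\|^2\le2\varepsilon'$. Also, $\|Q_\mu-\bar Q_\lambda\|\le\|Q_{\nu_p}-\bar Q_\lambda\|$ by minimality. Using (1) for $\lambda'$, we obtain
$$\sum_q\lambda'_qD(\mu,\nu_q)\le\sum_q\lambda'_q|p-q|^2+C\sqrt{\varepsilon'}.$$
Take $t$ from (b), and put $\gamma_q=D(\mu,\nu_q)-\sum_{p'}t_{p'}|p'-q|^2+\varepsilon'\ge0$. The Euclidean variance identity turns the last inequality into
$$\sum_q\lambda'_q\gamma_q+\sum_{p'}t_{p'}\bigl(|p'-x|^2-|p-x|^2\bigr)\le C\sqrt{\varepsilon'}.$$
Hence $\kappa\gamma_p+\varepsilon(1-t_p)\le C\sqrt{\varepsilon'}$. For sufficiently small $\varepsilon'$, independently of $\lambda$, this gives
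$$D(\mu,\nu_p)\le\gamma_p+(1-t_p)\operatorname{diam}(M')^2\le\varepsilon .$$

It remains to check that the subfamily indexed by $M$ satisfies (b) with a vector in $\Delta_M$. We may take the added vertices at distance at least $\operatorname{diam}M$ from $M$. Moving their mass in $t$ to a fixed point of $M$ then increases none of the sums $\sum_{p'}t_{p'}|p'-q|^2$ with $q\in M$. ∎

**Proof of Claim 1.** Keep the scale $c$. Property (a) follows from (S1). Suppose that $\mu_k$ violates (b), with error $2\varepsilon$, along a subsequence. Then $\mathcal D_k(\mu_k,\rho^k_q)\le c\operatorname{diam}(M)^2$ for some $q$, since otherwise every $t$ would work. By the triangle inequality, all these costs are bounded. Take $\rho$ from (S2), and take $t$ from (b) for $\rho$. This $t$ works for $\mu_k$ when $k$ is large in the further subsequence, a contradiction. ∎

**Proof of Claim 2.** We may assume $m\ge1$. Put $K=2m+1$, $v_k=(1,-k)$ for $1\le k\le K$, and $\ell_a(x)=ax_1+x_2$ for $a\in\mathbb R$. Thus $\ell_a(v_k)=a-k$.

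*Step 1: Cubes in the plane.* A parameter $z=(o,a_1,\dots,a_K)\in\mathbb R^2\times(0,\infty)^K$ defines a projected cube with base $o$ and vertices
$$x_S=o+\sum_{k\in S}a_kv_k,\qquad S\subset\{1,\dots,K\}.$$
Call a vertex even or odd according to $|S|$. For $1\le l\le m$, measure *height* by $r_l:=\ell_{2l+1/2}$.

The highest vertex has $S=\{1,\dots,2l\}$ and is even. The lowest has the complementary set and is odd. The second largest height is attained at a neighbor of the highest vertex, which is odd. Hence all heights except the largest lie between heights of odd vertices.

Let $H_l(z)$ be the largest height. The map $H=(H_1,\dots,H_m)$ is the restriction of a linear map onto $\mathbb R^m$, because it is triangular in $a_2,a_4,\dots,a_{2m}$ with diagonal entries $1/2$. At $z^*=(0,1,\dots,1)$, every other height is at most $H_l(z^*)-1/2$, and the odd vertices are not collinear.

For small $\delta>0$, choose $z_p$ near $z^*$ with $H(z_p)=H(z^*)+\delta p$. Perturb these parameters so that all their coordinates are jointly linearly independent over $\mathbb Q$. Writing $H^p=H(z_p)$, we can arrange that all heights are within $1/10$ of their values at $z^*$, and that
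$$\bigl|\,|H^p-H^q|^2-\delta^2|p-q|^2\bigr|\le\varepsilon\delta^2/4. \tag{4}$$
For each $l$, the top heights $H^p_l$ then differ from one another by at most $2/10$. They exceed all other heights by at least $3/10$.

Let $P$ be the convex hull of the odd vertices of all these cubes. It has nonempty interior. Given $b>0$, choose a finite *background* $B\subset P$ such that, for each $l$, every open subinterval of $r_l(P)$ of length $b$ contains more than $2^K$ points of $r_l(B)$. Choose the coordinates of these points so that joint rational independence persists.

Let $E_p$ and $O_p$ be the counting measures on the even and odd vertices of cube $p$, and identify $B$ with its counting measure. Define
$$\rho[t]=B+\sum_{p\in M}\bigl(t_pE_p+(1-t_p)O_p\bigr),\quad t\in[0,1]^M,\qquad \rho_p=\rho[e_p].$$
For $1\le i\le K$, the edges parallel to $v_i$ pair even with odd vertices, and $\ell_i(v_i)=0$. So all $\rho[t]$ have the same mass $n$ and the same images under $\ell_1,\dots,\ell_K$. Let $X$ be the set of all measures with these images.

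*Step 2: Every element of $X$ is some $\rho[t]$.* Let $Z$ be the set of vertices and background points. Treat each background point as its own base, with $S=\emptyset$. Every point $x\in Z$ satisfies
$$\ell_i(x)=io_1+o_2+\sum_{k\in S}(i-k)a_k .$$
By rational independence, two points of $Z$ have the same $\ell_i$-value only if they have the same base and their index sets agree off $i$.

Suppose that $y\in\mathbb R^2$ satisfies $\ell_i(y)=\ell_i(x^i)$ with $x^i\in Z$, for $i=1,2,3$. Since $\ell_1-2\ell_2+\ell_3=0$,
$$\ell_1(x^1)-2\ell_2(x^2)+\ell_3(x^3)=0 .$$
The coefficient of the second coordinate of the base of $x^2$ must vanish, so all three points have the same base. If that base is a background point, it equals $y$. Otherwise, let $S^i$ be the index set of $x^i$. The coefficient of $a_k$ gives
$$(1-k)\mathbf 1_{k\in S^1}-2(2-k)\mathbf 1_{k\in S^2}+(3-k)\mathbf 1_{k\in S^3}=0 .$$
The three numerical factors sum to zero. For $k>3$ none of them vanishes, so all three indicators agree. For $k\le3$ only the $k$-th vanishes, so the other two indicators agree. Hence there is a set $S$ that agrees with $S^i$ off $i$, for $i=1,2,3$. It follows that $y=x_S$.

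Every measure in $X$ is therefore supported on $Z$. It gives mass one to each background point, and total mass one to the endpoints of each edge. Since a cube graph is connected and bipartite, the measure is some $\rho[t]$.

*Step 3: A copy in $X$.* Let
$$\mathcal D(\rho,\rho')=\sum_{l=1}^mW_2\bigl((r_l)_\#\rho,(r_l)_\#\rho'\bigr)^2 .$$
To bound $\mathcal D(\rho_p,\rho_q)$ from above, match the two top atoms for each $l$. The remaining parts lie in $r_l(P)$, share the background, and differ by fewer than $2^K$ atoms on each side. By Lemma 2 in Appendix B,
$$\mathcal D(\rho_p,\rho_q)\le|H^p-H^q|^2+2^Kb\sum_l|r_l(P)| .$$
Fix $b$ so that the last term is at most $\varepsilon\delta^2/4$.

Now consider any coupling of $(r_l)_\#\rho[t]$ and $(r_l)_\#\rho_q$. The mass $t_p$ at $H_l^p$ moves at least $|H^p_l-H^q_l|$. If $\bar t:=\sum_pt_p<1$, then an additional mass of at least $1-\bar t$ must move a distance of at least $3/10$ to fill the top atom of $\rho_q$. Put $t'=t/\bar t$ if $\bar t\ge1$, and $t'=t+(1-\bar t)e_{p_0}$ otherwise, where $p_0\in M$ is fixed. Then $t'\in\Delta_M$ does not depend on $q$, and
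$$\mathcal D(\rho[t],\rho_q)\ge\sum_pt'_p|H^p-H^q|^2 .$$
Together with (4), this shows that $(\rho_p)$ is an $\varepsilon/2$-copy in $(X,\mathcal D)$, with scale $\delta^2$.

*Step 4: Removing the constraint.* On all measures of mass $n$, consider
$$\mathcal D_k(\rho,\rho')=\mathcal D(\rho,\rho')+k\sum_{i=1}^KW_2\bigl((\ell_i)_\#\rho,(\ell_i)_\#\rho'\bigr)^2 .$$
The added term vanishes between the $\rho_p$, so (S1) holds. A sequence with bounded costs has bounded second moments. By lower semicontinuity, any weak limit lies in $X$ and satisfies (S2). Claim 1 now applies. Each $\ell_a$ is a positive multiple of a unit projection, and distinct values of $a$ give nonparallel directions. So $\mathcal D_k$ has the required form $D_{\mathfrak m}$. ∎

**Proof of Claim 3.** The set $A_L=LA_1$ is compact and centrally symmetric. Write $|S_L|$ for its area.

*Verification of (S1).* If $\theta\in\Omega$, then $S_L^\theta$ vanishes on an interval $(-c_\theta L,c_\theta L)$ with $c_\theta>0$. For large $L$, the monotone coupling of $(S_L+\rho_p)^\theta$ and $(S_L+\rho_q)^\theta$ leaves $S_L^\theta$ fixed, and its cost is $W_2(\rho_p^\theta,\rho_q^\theta)^2$.

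If $\theta\notin\overline\Omega$, the line $\theta^\perp$ meets the interior of $A_1$. Then $S_L^\theta$ has density at least $c_\theta L$ on $(-c_\theta L,c_\theta L)$ for some $c_\theta>0$. By Lemma 2, the cost tends to zero.

In every direction the cost is at most $W_2(\rho_p^\theta,\rho_q^\theta)^2$. Dominated convergence gives (S1).

*Verification of (S2).* Let $D_\sigma(\mu_L,S_L+\rho_q)$ be bounded. Define $\beta_L^\theta\le\mu_L^\theta$ as the image of Lebesgue measure on $(|S_L|/2,\ |S_L|/2+n)$ under the quantile function of $\mu_L^\theta$. We show that these middle parts converge to the projections of a single measure.

Fix a compact set $\Omega'\subset\Omega$ with nonempty interior. There is $a>0$ with $|x\cdot\theta|\ge2aL$ for all $x\in A_L$ and $\theta\in\Omega'$. Put $I_L=[-aL,aL]$. For large $L$ and $\theta\in\Omega'$, the monotone coupling matches $\beta_L^\theta$ with $\rho_q^\theta$, and the rest with $S_L^\theta$. Thus
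$$W_2\bigl(\mu_L^\theta,(S_L+\rho_q)^\theta\bigr)^2\ge W_2(\beta_L^\theta,\rho_q^\theta)^2+a^2L^2(\mu_L^\theta-\beta_L^\theta)(I_L). \tag{5}$$
Consequently,
$$\int_{\Omega'}(\mu_L^\theta-\beta_L^\theta)(I_L)\,d\sigma\to0,\qquad\int_{\Omega'}\mu_L^\theta(I_L)\,d\sigma\le n\,\sigma(\Omega')+o(1). \tag{6}$$
In particular, $\mu_L\{|x|\le aL\}\le n+o(1)$. Pass to a subsequence along which $\mu_L$ converges vaguely to a measure $\rho$ of mass at most $n$.

We next show that distant mass does not contribute. Fix a compact set $\Omega''\subset\operatorname{int}\Omega'$ and $b>0$. There is a constant $C$, independent of $x,r,L$, such that for large $L$ and $|x|\ge r$,
$$\sigma\{\theta\in\Omega'':|x\cdot\theta|\le b\}\le\frac C{\min(r,L)}\,\sigma\{\theta\in\Omega':x\cdot\theta\in I_L\}. \tag{7}$$
Indeed, the left side is at most $b/|x|$ by (16). If the set on the left contains some $\theta_0$ and $b\le aL/2$, then the set on the right contains the arc around $\theta_0$ of radius $\min(\delta_0,aL/(2|x|))$. Here $\delta_0>0$ depends only on $\Omega'$ and $\Omega''$.

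Let $f\in C_c(\mathbb R)$ be supported in $[-b,b]$. Integrating (7) against $\mu_L$ and using (6) gives
$$\limsup_{L\to\infty}\int_{\Omega''}\int_{|x|\ge r}|f(x\cdot\theta)|\,d\mu_L\,d\sigma\le C_f/r .$$
Insert a continuous compactly supported cutoff equal to one on $\{|x|\le r\}$, use vague convergence, and let $r\to\infty$. With the first part of (6), this yields
$$\int_{\Omega''}\Bigl|\int f\,d\beta_L^\theta-\int f\,d\rho^\theta\Bigr|\,d\sigma\to0 .$$
The sets $\Omega''\subset\Omega'$ can be chosen to exhaust $\Omega$. A diagonal argument over a countable dense family of test functions gives a subsequence along which $\beta_L^\theta\to\rho^\theta$ vaguely, for almost every $\theta\in\Omega$.

By (5) and Fatou's lemma, $\liminf W_2(\beta^\theta_L,\rho_q^\theta)<\infty$ for almost every $\theta\in\Omega$. For such $\theta$, a subsequence of $\beta_L^\theta$ is tight. Hence $\rho$ has mass $n$, and the convergence is weak. Lower semicontinuity, (5) and Fatou's lemma give
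$$D_{\sigma|_\Omega}(\rho,\rho_q)\le\liminf D_\sigma(\mu_L,S_L+\rho_q)\qquad\text{for all }q .$$
Since $\int_\Omega\theta\theta^\top d\sigma$ is positive definite, this also shows that $\rho$ has finite second moment. ∎

**Proof of Corollary 1.** Given $M$ and $p_1,\dots,p_N$, use the templates $\nu_{p_j}$ of Theorem 1, dilated by $c^{-1/2}$. Part (a) bounds $\min\mathcal F^\lambda$ from above by the Euclidean value plus $\varepsilon/2$. Part (b) bounds it from below by that value minus $\varepsilon/2$.

Conversely, fix templates of SW diameter $r$. Every barycenter is within distance $r$ of some template, and hence within $2r$ of all of them. The functions $\lambda\mapsto\mathcal F^\lambda(\mu)$, for barycenters $\mu$, are therefore uniformly Lipschitz. Choose one barycenter for each weight in a fine finite net of $\Delta_{N-1}$. Their quantile functions, together with those of the templates, form a finite Euclidean set $M$. Its value function is uniformly as close to $\min\mathcal F^\lambda$ as desired. ∎

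### A.3 The Analysis Problem

**Proof of Corollary 2.** Apply Theorem 1 to $p_j=e_j/\sqrt2\in\mathbb R^N$. For $x=\sum_j\lambda_jp_j$ we have $|x-p_k|^2-|x-p_j|^2=\lambda_j-\lambda_k$, which proves (a).

The query $\tilde\mu=\nu_1$ is admissible for both $\lambda=e_1$ and $\lambda=\varepsilon e_1+(1-\varepsilon)(1/N,\dots,1/N)$. These weights are at $\ell^1$ distance $2(1-\varepsilon)(1-1/N)$, which proves (b). ∎

**Proof of Proposition 1.** Dilating a measure by $a>0$ multiplies its quantile functions by $a$. Differentiating (1) at $a=1$ shows that $\lambda\in\Lambda(\mu)$ implies
$$\langle Q_\mu,\bar Q_\lambda\rangle=\|Q_\mu\|^2,\qquad\text{and hence}\qquad\|Q_\mu-\bar Q_\lambda\|^2=\|\bar Q_\lambda\|^2-\|Q_\mu\|^2. \tag{8}$$
The first identity is affine in $\lambda$. If $\Lambda(\mu)$ has interior, (8) therefore holds on the whole simplex.

Under the hypothesis, $2\mathcal F^\lambda(\mu)-2\mathcal F^\lambda(\mu')=\|Q_{\mu'}\|^2-\|Q_\mu\|^2$ for all $\lambda$. This constant is nonpositive on $\Lambda(\mu)$ and nonnegative on $\Lambda(\mu')$, so it is zero. ∎

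### A.4 The Two-Template Case

**Proof of Proposition 2.** Normalize $\|Q_{\nu_1}-Q_{\nu_0}\|=1$, and write
$$Q_\mu=(1-\xi)Q_{\nu_0}+\xi Q_{\nu_1}+w,\qquad w\perp Q_{\nu_1}-Q_{\nu_0}.$$
Then $\widehat s(\mu)=1/4+\xi/2$. For $s\in\Lambda(\mu)$, comparison with the templates in (1) gives
$$(s-\xi)^2+\|w\|^2\le\min(s,1-s)^2 .$$
Hence $0\le\xi\le1$ and $\xi/2\le s\le(1+\xi)/2$, which is the first assertion.

Suppose that $\Lambda(\mu)$ is this whole interval. By symmetry we may assume $\xi<1$. At $s=(1+\xi)/2$ we obtain $w=0$, and $\nu_1$ is also a barycenter. By (8), $\|Q_{\nu_1}\|=\|Q_\mu\|$. The first identity in (8) holds for $\mu$ on an interval, hence also at $s=1$, so $\langle Q_\mu,Q_{\nu_1}\rangle=\|Q_\mu\|^2$. Thus $Q_\mu=Q_{\nu_1}$, contradicting $\xi<1$. ∎

**Details for Example 1.** By Lemma 1 we may take $d=2$. As computed in the proof of Example 2 of Díaz Martín and Murphy (2026), unit vectors $e,e'$ satisfy
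$$\int|e\cdot\theta|\,|e'\cdot\theta|\,d\sigma=\tfrac12\kappa(e\cdot e'),\qquad\kappa(t)=\tfrac2\pi\bigl(\sqrt{1-t^2}+t\arcsin t\bigr).$$
Since $\arcsin(t)/t$ increases on $(0,1]$, $\kappa$ is a convex function of $t^2$. Hence $\kappa(t)\le\frac2\pi+(1-\frac2\pi)t^2$.

Here $|\bar Q_s(\theta,\cdot)|=(1-s)|\theta_1|+\frac{\pi s}2|\theta_2|$. If $\pi s/2\le1-s$, it follows that
$$2\langle Q_\mu,\bar Q_s\rangle\le\int|x|\Bigl[(1-s)\,\kappa\bigl(\tfrac{x_1}{|x|}\bigr)+\tfrac{\pi s}2\,\kappa\bigl(\tfrac{x_2}{|x|}\bigr)\Bigr]d\mu\le\int|x|\,d\mu .$$
Therefore $\|Q_\mu\|^2-2\langle Q_\mu,\bar Q_s\rangle\ge\int(|x|^2/2-|x|)\,d\mu\ge-1/2$, with equality for $\mu=\nu_0$. ∎

**Proof of Theorem 2.** By Lemma 1 it suffices to prove (3) for $d=2$. Below, $C$ denotes absolute constants. For $y\in\mathbb R^2$, put
$$\delta(y)=\min_i|y-x_i|,\qquad z(y)=\bigl||y|-1\bigr|,\qquad J(y)=\min(\delta(y)^2,h^2)+h^{3/2}z(y)^2 .$$
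Note that $z\le\delta\le z+h$. We prove two estimates, valid for all $\mu\in\mathcal P_2(\mathbb R^2)$.

**Claim 4 (An approximate supporting potential).**
$$D(\mu,\nu_0)+D(\mu,\nu_1)-D(\nu_0,\nu_1)\ge-Ch^{1/8}\int J\,d\mu .$$

**Claim 5 (The cost of leaving the polygon).**
$$\int J\,d\mu\le C\log^2n\ D(\mu,\nu_0).$$

Together they give (3). In turn, (3) implies
$$(1-s)D(\mu,\nu_0)+sD(\mu,\nu_1)\ge sD(\nu_0,\nu_1)+\bigl(1-(2+\varepsilon_n)s\bigr)D(\mu,\nu_0).$$
For $s<1/(2+\varepsilon_n)$, the unique minimizer is therefore $\nu_0$. ∎

**Proof of Claim 4.** *Step 1: The projections.* Write $\theta=(\cos\vartheta,\sin\vartheta)$ and $u=\operatorname{dist}(\vartheta,2h\mathbb Z)-h/2$. Under $\sigma$, the variable $u$ is uniform on $(-h/2,h/2)$. Put $m_k=(k+\frac12)h$ and $c_k=\cos kh$. In decreasing order, the atoms of $\nu_0^\theta$ and $\nu_1^\theta$ are
$$a_k=\cos\bigl(m_k+(-1)^ku\bigr),\qquad b_k=R\cos\bigl(m_k-(-1)^ku\bigr),\qquad0\le k<n .$$
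The points $c_1>\dots>c_{n-1}$ cut $\mathbb R$ into intervals $I_0,\dots,I_{n-1}$, numbered from the right. For almost every $\theta$, each $a_k$ is interior to $I_k$.

Define the nondecreasing step function $T_\theta=(a_k+b_k)/2$ on $I_k$, and set
$$\varphi_\theta(r)=\int_0^r(t-T_\theta(t))\,dt,\qquad\Phi(y)=\int\varphi_\theta(y\cdot\theta)\,d\sigma(\theta).$$
Since $T_\theta$ depends only on $u$, the function $\Phi$ is invariant under the symmetries of the polygon.

We have $\sum_k\cos2m_k=0$, so $\frac1n\sum_ka_kb_k=\frac R2\cos2u$. Its mean is $\frac R2\cdot\frac{\sin h}h=\frac12$. The mean of $\frac1n\sum_ka_k^2$ is also $\frac12$. By reflection symmetry, $\int T_\theta(x_i\cdot\theta)\theta\,d\sigma$ is parallel to $x_i$. By rotation symmetry, its scalar product with $x_i$ is the mean of $\frac1n\sum_ka_k(a_k+b_k)/2$. Hence
$$\int T_\theta(x_i\cdot\theta)\,\theta\,d\sigma=\frac{x_i}2=\int(x_i\cdot\theta)\,\theta\,d\sigma. \tag{9}$$

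For every $r\in\mathbb R$, monotonicity of $T_\theta$ gives
$$(r-a_k)^2+(r-b_k)^2-(a_k-b_k)^2=4\int_{a_k}^r\bigl(t-T_\theta(a_k)\bigr)dt\ge4\bigl(\varphi_\theta(r)-\varphi_\theta(a_k)\bigr).$$
Apply this to the quantiles of $\mu^\theta,\nu_0^\theta,\nu_1^\theta$ at a common level, and integrate:
$$D(\mu,\nu_0)+D(\mu,\nu_1)-D(\nu_0,\nu_1)\ge4\int\bigl(\Phi-\Phi(x_0)\bigr)\,d\mu .$$
It remains to prove that $\Phi-\Phi(x_0)\ge-Ch^{1/8}J$.

*Step 2: The radial part.* Define $T=\frac{h/2}{\sin(h/2)}\cos m_k$ on $I_k$. This function does not depend on $\theta$, and its jump at $c_k$ is $h\sin kh$. Since $R=1+O(h^2)$, the difference $e_\theta=T_\theta-T$ satisfies $|e_\theta|\le Ch^2$. Put
$$\varphi(r)=\int_0^r(t-T(t))\,dt,\qquad\psi(\varrho)=\int\varphi(\varrho\cos\vartheta)\,d\sigma,\qquad E(y)=\int\!\!\int_0^{y\cdot\theta}e_\theta(t)\,dt\,d\sigma .$$
Then $\Phi(y)=\psi(|y|)-E(y)$.

For $\varrho>0$, set $\eta=\varrho^2-1$ and $w(v)=v\sqrt{(v^2+\eta)_+}-v^2$. Summing over the jumps of $T$, and using $h\sum_{k=1}^{n-1}\sin^2kh=\pi/2$, we find
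$$\pi\varrho\,\psi'(\varrho)=\frac{\pi\varrho^2}2-h\sum_{k=1}^{n-1}\sin kh\,\sqrt{(\varrho^2-c_k^2)_+}=\frac{\pi\eta}2-h\sum_{k=1}^{n-1}w(\sin kh).$$
In particular, $\psi'(1)=0$. If $\eta\ge0$, then $w\le\eta/2$, so $\psi(\varrho)\ge\psi(1)$ for $\varrho\ge1$.

If $\eta<0$, the substitution $r=\cos t$ gives $\int_0^\pi w(\sin t)\,dt=\pi\eta/2$. So $\pi\varrho\psi'(\varrho)$ is the error of a Riemann sum of step $h$. The function $w$ decreases from $0$ to $\eta$ on $[0,\sqrt{|\eta|}]$. Beyond that point it equals $\eta/(1+\sqrt{1+\eta/v^2})$, which increases and stays below $\eta/2$. Thus $t\mapsto w(\sin t)$ has total variation at most $3|\eta|$, and $|\pi\varrho\psi'(\varrho)|\le3h|\eta|$. Consequently,
$$\psi(\varrho)-\psi(1)\ge-Ch(1-\varrho)^2\qquad\text{for }\varrho\ge1/5. \tag{10}$$

We need a second bound farther from the circle. The interval $[c_{k+1},c_k]$ has length at most $h$, and its midpoint $\cos m_k\cos(h/2)$ differs from the value of $T$ by $O(h^2)$. Hence the oscillation of $\varphi$ on $[-1,1]$ is at most $Ch^2$. For $0<\varrho<1$, the density of $\varrho\cos\vartheta$ dominates that of $\cos\vartheta$ on $(-\varrho,\varrho)$. Their total variation distance is therefore $\sigma\{|\cos\vartheta|>\varrho\}\le C\sqrt{1-\varrho}$. It follows that
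$$\psi(\varrho)-\psi(1)\ge-Ch^2|1-\varrho|^{1/2}\qquad\text{for }\varrho\ge0. \tag{11}$$

*Step 3: The nonradial part.* By symmetry, assume that $x_0=(1,0)$ is a nearest vertex to $y$, and write $\delta=\delta(y)$. Since $|e_\theta|\le Ch^2$,
$$|E(y)-E(x_0)|\le Ch^2\delta. \tag{12}$$
Equation (9) and $\psi'(1)=0$ give $\int e_\theta(x_0\cdot\theta)\theta\,d\sigma=0$. Thus
$$E(y)-E(x_0)=\int\!\!\int_{x_0\cdot\theta}^{y\cdot\theta}\bigl(e_\theta(t)-e_\theta(x_0\cdot\theta)\bigr)\,dt\,d\sigma .$$
The inner integral vanishes unless $|\cos\vartheta-c_k|\le\delta$ for some $1\le k<n$.

For $\vartheta\in[0,\pi]$, the product formula for a difference of cosines and concavity of the sine give $|\cos\vartheta-c_k|\ge|\vartheta-kh|\sin(kh)/\pi$. The relevant directions therefore have measure at most $C\delta\sum_{k=1}^{n-1}1/\sin kh\le C\delta\,n\log n$. Hence
$$|E(y)-E(x_0)|\le Ch\log n\ \delta^2. \tag{13}$$

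*Step 4: Conclusion.* If $\delta\le h$, then $|y|\ge1-\pi/4>1/5$. By (10) and (13),
$$\Phi(y)-\Phi(x_0)\ge-Ch\log n\ \delta^2\ge-Ch^{1/8}J(y).$$
If $\delta>h$, then (11) and (12) give $\Phi(y)-\Phi(x_0)\ge-Ch^2(\sqrt z+z+h)$, while $J=h^2+h^{3/2}z^2$. The three terms satisfy
$$h^2\sqrt z=h^{1/8}(h^2)^{3/4}(h^{3/2}z^2)^{1/4},\qquad h^2z=h^{1/4}(h^2)^{1/2}(h^{3/2}z^2)^{1/2},\qquad h^3\le hJ .$$
Each is at most $h^{1/8}J$. ∎

**Proof of Claim 5.** *Step 1: Distance to the vertices.* Put $V(y)=\int\min_i|(y-x_i)\cdot\theta|^2\,d\sigma$. Every coupling moves $y\cdot\theta$ to a projected vertex, so $\int V\,d\mu\le D(\mu,\nu_0)$.

If $x_*$ is a nearest vertex to $y$, then $|y-x_i|\ge|x_i-x_*|/2$ for all $i$. For $\delta=\delta(y)>0$, inequality (16) gives
$$\sigma\bigl\{\min_i|(y-x_i)\cdot\theta|\le t\bigr\}\le t\sum_i\frac1{|y-x_i|}\le t\Bigl(\frac1\delta+Cn\log n\Bigr).$$
Choosing $t$ so that the right side equals $1/2$, we obtain
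$$\min(\delta^2,h^2)\le C\log^2n\ V. \tag{14}$$
For $|y|>2$ we also have $V(y)\ge\int(|y\cdot\theta|-1)_+^2\,d\sigma\ge|y|^2/C$.

*Step 2: Distance to the circle.* Let $f(r)=\frac83r^4-4r^2+1$ for $|r|\le2$, and let $f(r)=f(2)$ otherwise. This function is bounded and Lipschitz, and
$$\int f(y\cdot\theta)\,d\sigma=(1-|y|^2)^2\qquad\text{for }|y|\le2 .$$
We flatten it near the projected vertices by setting
$$g_\theta(r)=\int_0^r\mathbf 1\{\operatorname{dist}(t,\operatorname{supp}\nu_0^\theta)>h^{3/2}\}\,dt,\qquad G(y)=\int f\bigl(g_\theta(y\cdot\theta)\bigr)\,d\sigma .$$
Then $|g_\theta(r)-r|\le2nh^{3/2}=2\pi\sqrt h$. Moreover, $g_\theta$ is $1$-Lipschitz and is constant within distance $h^{3/2}$ of each atom $a$ of $\nu_0^\theta$. Hence
$$|g_\theta(r)-g_\theta(a)|\le h^{-3/2}|r-a|^2 .$$
By symmetry, $G$ takes the same value at all vertices. Integrating the last inequality against the optimal couplings gives
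$$\int\bigl(G-G(x_0)\bigr)\,d\mu\le Ch^{-3/2}D(\mu,\nu_0).$$

We claim that, for every $y$,
$$z^2\le G(y)-G(x_0)+Ch^{-3/2}\bigl(\min(\delta^2,h^2)+V(y)\bigr).$$

- If $\delta\le h$, then $z^2\le\delta^2$ and $|G(y)-G(x_0)|\le Ch^{-3/2}\delta^2$.
- If $\delta>h$ and $|y|\le2$, then $G(y)-G(x_0)\ge(1-|y|^2)^2-C\sqrt h\ge z^2-Ch^{-3/2}h^2$.
- If $|y|>2$, then $G$ is bounded and $V(y)\ge|y|^2/C$.

Multiply this inequality by $h^{3/2}$, integrate against $\mu$, and use (14). This proves Claim 5. ∎

## B Well-Known Properties and Identities

Measures of a fixed mass with uniformly bounded second moments are weakly precompact, and $W_2$ is lower semicontinuous under weak convergence (see Santambrogio, 2015). By Fatou's lemma, $D$ and every $D_{\mathfrak m}$ are also lower semicontinuous.

For vectors $y_j$ in a Hilbert space and real numbers with $\sum_j\alpha_j=0$, expanding the squares gives
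$$\Bigl\|\sum_j\alpha_jy_j\Bigr\|^2=-\frac12\sum_{i,j}\alpha_i\alpha_j\|y_i-y_j\|^2. \tag{15}$$
For $v\in\mathbb R^2\setminus\{0\}$ and $t\ge0$,
$$\sigma\{|v\cdot\theta|\le t\}=\tfrac2\pi\arcsin\min(1,t/|v|)\le t/|v|. \tag{16}$$

**Lemma 2.** *Let $\alpha,\alpha'$ be measures of equal mass at most $k$ on a compact interval $I$. Let $\beta$ be a compactly supported finite measure on $\mathbb R$ that gives mass greater than $k$ to every open subinterval of $I$ of length $b$. Then*
$$W_2(\beta+\alpha,\beta+\alpha')^2\le k\,b\,|I| .$$

*Proof.* The distribution functions $F,F'$ of the two sums agree outside $I$ and differ by at most $k$. Let $Q,Q'$ be their quantile functions, and suppose that $x=Q(u)<Q'(u)=x'$. Then $F\ge u>F'$ on $[x,x')$, so this interval lies in $I$. Moreover,
$$u\ge F'(x'-)\ge F'(x)+\beta((x,x'))\ge u-k+\beta((x,x')).$$
Hence $\beta((x,x'))\le k$, and so $x'-x<b$. By symmetry, $|Q-Q'|\le b$. Therefore
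$$\int|Q-Q'|^2\le b\int|Q-Q'|=b\int|F-F'|\le k\,b\,|I| . \qquad ∎$$
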